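# Conjugate gradient methods with a majorize-minimize line search for logarithmic barriers: dependence on the barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A criterion $F=P+\mu B$, where $B$ is the logarithmic barrier of a polyhedron, can be minimized by conjugate gradient methods with the majorize-minimize (MM) line search of Chouzenoux, Moussaoui and Idier. Their convergence theorem gives $\liminf\|\nabla F(x_k)\|=0$, through constants that may be exponentially large in $1/\mu$. We replace it by polynomial iteration bounds. We assume a compact level set, a Lipschitz gradient for the possibly nonconvex term $P$, and majorant curvatures comparable to a natural local curvature. When the problem constants stay bounded, the unmodified Polak-Ribière-Polyak and Liu-Storey methods reach $\|\nabla F\|\le\varepsilon$ in $O(\mu^{-1}\varepsilon^{-2})$ iterations. So does the Hestenes-Stiefel method under strong convexity. With the same line search, a restarted Dai-Yuan method with averaged output needs only $O(\mu^{-1/2}\varepsilon^{-2}+\mu^{-1}\varepsilon^{-3/2})$ iterations, without convexity. Both bounds are sharp for small $\mu$ and $\varepsilon\le\mu$. The first is attained by the Liu-Storey method in two variables. The second cannot be improved, uniformly in the dimension, by any method that moves in the span of the gradients of $F$.

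## 1. Problem Statement

Many large scale estimation problems, and the inner loop of barrier methods, require the minimization of

$$F(x)=P(x)+\mu B(x),\qquad B(x)=-\sum_{i=1}^m t_i\log c_i(x),\qquad \mu>0. \tag{1.1}$$

The slacks $c_i$ are affine functions on $\mathbb R^n$, whose gradients $a_i$ are the rows of a matrix $A$. The domain is $\mathcal C=\{x: c_i(x)>0\ \forall i\}$. After rescaling $\mu$, we suppose that $t_i\ge1$. A point is *$\varepsilon$-stationary* if $\|\nabla F(x)\|\le\varepsilon$. Available strategies include:

- Steepest descent with a step adapted to the distance to the boundary. For $\varepsilon$ of order $\mu$, the known bounds are $O(\mu^{-3})$, with a scaled stopping test [8] or a constraint qualification [19]. These works allow nonlinear constraints.
- Methods using Hessians, a local scaling or a local change of coordinates [8, 16, 21]. They obtain better exponents, but their steps are not combinations of gradients of $F$.
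- Nonlinear conjugate gradient methods with a line search designed for the barrier [5, 6].

This paper deals with the third strategy, under the following assumption.

**Assumption 1.1.** *The level set $\mathcal L_0=\{x\in\mathcal C: F(x)\le F(x_0)\}$ is compact. The function $P$ is differentiable on $\mathcal C$, and $\nabla P$ is $L$-Lipschitz, $L>0$, on the convex hull $\mathcal V$ of $\mathcal L_0$.*

We write $\Delta=F(x_0)-\min F$, $g_k=\nabla F(x_k)$ and $y_k=g_{k+1}-g_k$.

### 1.1. Conjugate gradient methods with an MM line search

Closed-form stepsizes for conjugate gradient methods were studied in [18, 4, 10]. Chouzenoux, Moussaoui and Idier adapted them to barriers by adding a logarithmic term to the quadratic majorant. Their main result [5, Th. 3.6] gives $\liminf\|g_k\|=0$ for the Polak-Ribière-Polyak (PRP) and Liu-Storey (LS) formulas. For strongly convex $F$, it covers a two-parameter family containing the Hestenes-Stiefel (HS) formula. Their results for PRP+ and Dai-Yuan (DY) need a further condition on the majorant, and DY also needs convexity [5, Th. 3.7].

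These results give no iteration count. Counts are known for other conjugate gradient variants [3, 15], but they involve a Lipschitz constant of $\nabla F$, as do the proofs in [5]. Hinder and Ye [8] stressed that this constant can be exponential in $1/\mu$. For $F(x)=x-\mu\log x-\mu\log(2-x)$ and $x_0=1$, its value on $\mathcal L_0$ is at least $\mu e^{2/\mu}$ when $\mu$ is small.

### 1.2. Dependence on the barrier parameter

We work with local norms, as in the theory of self-concordance [14]. Fix $\bar a\ge\|\operatorname{diag}(\sqrt{t_i})A\|$ and put

$$H(x)=\mu\nabla^2B(x),\qquad \langle v,w\rangle_x=Lv^Tw+v^TH(x)w,$$

$$\sigma(x)=\frac{\bar a}{\min_i c_i(x)},\qquad M(x)=L+\mu\sigma(x)^2 .$$

Then $\|v\|_x^2\le M(x)\|v\|^2$ and $\|a_i\|/c_i(x)\le\sigma(x)$. Let $\Gamma\ge0$ and $\kappa\ge1$ be any constants such that

$$\mu\sigma(x)\le\Gamma+\kappa\|\nabla F(x)\|,\qquad\forall x\in\mathcal V. \tag{1.2}$$

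They always exist, by the usual Slater bound on multipliers.

**Lemma 1.1.** *Let $r=\min_ic_i(x_0)$, $R=\max_{\mathcal V}\|x-x_0\|$ and $G=\max_{\mathcal V}\|\nabla P\|$. Then (1.2) holds with $\kappa=\max(1,\bar aR/r)$ and $\Gamma=\bar a(RG+\mu\sum_it_i)/r$.*

*Proof.* For $x\in\mathcal V$,

$$R(G+\|\nabla F(x)\|)\ge\mu\nabla B(x)^T(x-x_0)=\mu\sum_it_i\Big(\frac{c_i(x_0)}{c_i(x)}-1\Big)\ge\frac r{\bar a}\mu\sigma(x)-\mu\sum_it_i.\qquad\square$$

Our bounds are expressed with

$$\Lambda=\Gamma+\kappa\varepsilon,\qquad Q=\frac{L+\Lambda^2/\mu}{\varepsilon^2}.$$

From (1.2) and $\kappa\ge1$,

$$\mu Q\ge1,\qquad M(x)\le Qt^2\quad\text{if }x\in\mathcal V\text{ and }t\ge\max(\varepsilon,\|\nabla F(x)\|). \tag{1.3}$$

For a fixed bounded polyhedron, a fixed $x_0$ and a fixed $P$ with Lipschitz gradient on $\mathcal C$, the numbers $L,\Delta,\Lambda$ stay bounded for $\mu,\varepsilon\in(0,1]$. Hence $Q=O(\mu^{-1}\varepsilon^{-2})$.

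Section 2 describes the algorithms. Section 3 proves the bound $O(1+\Delta Q)$ for the methods of [5, Th. 3.6], then an accelerated bound for a restarted DY method. Section 4 gives the lower bounds. We treat only the logarithmic barrier, with the majorant constructed for it in [5], whereas [5, Th. 3.6] is stated for abstract majorants.

For small $\varepsilon$, the accelerated bound has the form $\sqrt{LM}\,\Delta\varepsilon^{-2}$ with $M=L+\Lambda^2/\mu$. This order is known for accelerated proximal point schemes when $M$ is a *global* curvature bound [1, 9], and it underlies the analysis of penalty methods [12]. A barrier has no such global bound, and the method studied here is monotone and strictly feasible.

## 2. Line search and proposed restart strategy

### 2.1. The majorant function

Let $d$ be a descent direction at $x\in\mathcal L_0$. Put $f(\alpha)=F(x+\alpha d)$ and $\bar\alpha=\sup\{\alpha: x+\alpha d\in\mathcal C\}$. Let $b_1(\alpha)$ and $b_2(\alpha)$ collect the terms of $B(x+\alpha d)$ with $a_i^Td>0$ and $a_i^Td<0$, respectively. The line search of [5] performs $J\ge1$ subiterations

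$$\alpha^0=0,\qquad\alpha^{j+1}=\operatorname*{argmin}_{[0,\bar\alpha)}h_j,$$

and returns $x+\alpha^Jd$. Here

$$\begin{aligned}h_j(\alpha)={}&f(\alpha^j)+(\alpha-\alpha^j)f'(\alpha^j)+\tfrac12(m_P^j+\mu m_b^j)(\alpha-\alpha^j)^2\\&+\mu\gamma_b^j\Big[(\bar\alpha-\alpha^j)\log\frac{\bar\alpha-\alpha^j}{\bar\alpha-\alpha}-\alpha+\alpha^j\Big],\end{aligned}$$

and the last term is absent if $\bar\alpha=\infty$. The barrier coefficients are $m_b^0=b_1''(0)$, $\gamma_b^0=\bar\alpha b_2''(0)$ and, for $\alpha^j>0$,

$$m_b^j=\frac{\int_0^{\alpha^j}s\,b_1''(s)\,ds}{\int_0^{\alpha^j}s\,ds},\qquad\gamma_b^j=\frac{\int_0^{\alpha^j}s\,b_2''(s)\,ds}{(\bar\alpha-\alpha^j)\int_0^{\alpha^j}s(\bar\alpha-s)^{-2}ds}.$$

These are the coefficients of [5, Properties 4.1 and 4.2] in integral form. By the mean value theorem, there are $\xi_1,\xi_2\in[0,\alpha^j]$ such that

$$h_j''(\alpha)=m_P^j+\mu b_1''(\xi_1)+\mu b_2''(\xi_2)\Big(\frac{\bar\alpha-\xi_2}{\bar\alpha-\alpha}\Big)^2. \tag{2.1}$$

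**Assumption 2.1.** *The parabola with curvature $m_P^j$ tangent to $\alpha\mapsto P(x+\alpha d)$ at $\alpha^j$ majorizes this function on $[0,\bar\alpha)$. Moreover, for a fixed $\theta\in(0,1]$,*

$$0\le m_P^j\le L\|d\|^2,\qquad m_P^j+d^TH(x)d\ge\theta\|d\|_x^2 .$$

Under this assumption, $h_j\ge f$ on $[0,\bar\alpha)$ by [5, Th. 4.1]. The values $f(\alpha^j)$ are therefore nonincreasing.

**Remark 1.** The last inequality of Assumption 2.1 holds whenever $m_P^j\ge\theta L\|d\|^2$. If $\nabla P$ is $L$-Lipschitz on $\mathcal C$, one may take $m_P^j=L\|d\|^2$ and $\theta=1$. The inequality also holds when $\ker A=\{0\}$, but $\theta$ may then depend on $\mu$. Orders in $\mu$ are always given for fixed $\theta$.

### 2.2. Optimization algorithms

The first algorithm is that of [5, Sec. 3.7]. Both algorithms stop if $g_k=0$.

**Algorithm 1** (conjugate gradient without restart). Set $d_0=-g_0$. Compute $x_{k+1}$ by the MM line search along $d_k$, then set

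$$z_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad d_{k+1}=-\operatorname{sign}(g_{k+1}^Tz_{k+1})\,z_{k+1},$$

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{(1-\lambda_k-\omega_k)\|g_k\|^2+\lambda_kd_k^Ty_k-\omega_kd_k^Tg_k}, \tag{2.2}$$

where $\lambda_k,\omega_k\ge0$ and $\lambda_k+\omega_k\le1$. If $d_k=0$, then $x_{k+1}=x_k$ and $d_{k+1}=-g_{k+1}$.

The pairs $(\lambda_k,\omega_k)=(0,0),(0,1),(1,0)$ give PRP, LS and HS. We also allow $\beta_{k+1}$ to be replaced by its positive part, which covers PRP+.

**Algorithm 2** (restarted DY method). Given $x_0$, $J$ and $\tau>0$, start with $k=0$.

1. Open a cycle: $k_0=k$, $M=M(x_k)$, $d_k=-g_k$.
2. Set $u_k=1/|g_k^Td_k|$ and $W_k=\sum_{j=k_0}^ku_j$. Output $\bar x_k=W_k^{-1}\sum_{j=k_0}^ku_jx_j$.
3. Compute $x_{k+1}$ by the MM line search along $d_k$.
4. Test whether
$$S_k\Phi_k\le\tau,\qquad\text{where}\quad S_k=F(x_{k_0})-F(x_{k+1}),\quad\Phi_k=LW_k+\sqrt{MW_k/\mu}. \tag{2.3}$$
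If so, set $d_{k+1}=-g_{k+1}+\dfrac{\|g_{k+1}\|^2}{d_k^Ty_k}d_k$, increase $k$ and go to 2. Otherwise increase $k$ and go to 1.

If $g_k=0$, the output is $\bar x_k=x_k$. The algorithm does not use $\varepsilon,\Delta,\Gamma$ or $\kappa$. Its weights are a nonlinear version of minimal residual smoothing [20]. Restarting combined with an averaged output is used for accelerated gradient descent in [11].

## 3. Convergence analysis

Assumptions 1.1 and 2.1 hold throughout this section. The letter $C$, and the constants implicit in $\lesssim$, $\asymp$ and the $O(\cdot)$ terms of the proofs, depend only on $J$ and $\theta$.

### 3.1. Properties of the stepsize

Consider one line search from $x$ to $x^+$, with gradients $g$ and $g^+$ and with $y=g^+-g$. Define

$$v=\frac d{|g^Td|},\qquad x^+=x+pv,\qquad q=\frac1{\|v\|_x^2},\qquad D=F(x)-F(x^+),\qquad\rho=-v^Tg^+ .$$

Rescaling $d$, and $m_P^j$ accordingly, does not change $x^+$. We therefore take $d=v$, so that $f'(0)=-1$ and $p=\alpha^J$. Let $I=[0,\max_j\alpha^j]$, and note that $x+Iv\subset\mathcal V$. Since $t_i\ge1$,

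$$|a_i^Tv|/c_i(x)\le(\mu q)^{-1/2}. \tag{3.1}$$

The letter $E$ denotes a factor $\exp(C(1+D/\mu))$, where $C$ may change at each occurrence.

**Lemma 3.1.** *Estimates for an arbitrary step.*

*(a) $D\ge\frac3{16}\min(q,\sqrt{\mu q})$.*

*(b) The ratios $c_i(x+\alpha v)/c_i(x)$ for $\alpha\in I$, and the ratios $p/q$ and $D/q$, lie in $[1/E,E]$. Also $I\subset[0,Eq]$.*

*(c) $|\rho|\le E$, and $|y^Tw|\le E\sqrt q\,\|w\|_x$ for all $w$. If $F$ is $\theta L$-strongly convex on $\mathcal V$, then $y^Tv\ge1/E$.*

*Proof.* (a) Let $\alpha_*=\frac14\min(q,\sqrt{\mu q})$. By (3.1), $\alpha_*\le\bar\alpha/4$, so (2.1) gives $h_0''\le2/q$ on $[0,\alpha_*]$. Hence

$$f(\alpha^J)\le h_0(\alpha^1)\le h_0(\alpha_*)\le f(0)-\alpha_*+\alpha_*^2/q\le f(0)-\tfrac34\alpha_* .$$

The same bound holds for each $f(\alpha^j)$ with $j\ge1$. Thus $\alpha^j>0$ and $h_{j-1}'(\alpha^j)=0$.

(b) The function $b_1''$ is nonincreasing. So is $(\bar\alpha-\alpha)^2b_2''(\alpha)$, which is a sum of terms $t_i(\bar\alpha-\alpha)^2/(\bar\alpha_i-\alpha)^2$ with $\bar\alpha_i\ge\bar\alpha$. By (2.1),

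$$h_j''(\alpha)\ge m_P^j+v^TH(x+\alpha v)v\qquad\text{for }\alpha\ge\alpha^j. \tag{3.2}$$

Suppose that $\alpha^{j+1}>\alpha^j$, and let $\zeta=c_i(x+\alpha^{j+1}v)/c_i(x+\alpha^jv)$. Keeping only the $i$th barrier term in (3.2),

$$f(\alpha^j)-f(\alpha^{j+1})\ge h_j(\alpha^j)-h_j(\alpha^{j+1})=\int_{\alpha^j}^{\alpha^{j+1}}(\alpha-\alpha^j)h_j''(\alpha)\,d\alpha\ge\mu\Big(\log\zeta+\frac1\zeta-1\Big).$$

The last expression is at least $\mu(|\log\zeta|-1)$. If instead $\alpha^{j+1}\le\alpha^j$, the new slack lies between its values at $0$ and $\alpha^j$. By induction,

$$\Big|\log\frac{c_i(x+\alpha v)}{c_i(x)}\Big|\le J+D/\mu\qquad\text{on }I .$$

It follows that $H(x)/E\preceq H(x+\alpha v)\preceq EH(x)$ and $|f'(\alpha)|\le1+E\alpha/q$ on $I$. When $\alpha^{j+1}>\alpha^j$, (3.2) and Assumption 2.1 give $h_j''\ge1/(Eq)$ on $[\alpha^j,\alpha^{j+1}]$. In all cases, therefore,

$$\alpha^{j+1}-\alpha^j\le Eq|f'(\alpha^j)|\le E(q+\alpha^j).$$

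After $J$ subiterations we get $I\subset[0,Eq]$. Then $D\le p\max_I|f'|\le Ep\le Eq$. Finally, (a) gives $q\lesssim D+D^2/\mu$, so $q\le ED$.

(c) The bounds on $H$ give $|y^Tw|\le Ep\|v\|_x\|w\|_x\le E\sqrt q\,\|w\|_x$. The bound on $\rho=1-y^Tv$ follows. Under strong convexity we have both

$$y^Tv/p\ge\theta L\|v\|^2,\qquad y^Tv/p\ge v^TH(x)v/E-L\|v\|^2 .$$

Adding $2/\theta$ times the first inequality to the second gives $y^Tv\ge p/(Eq)\ge1/E$. $\square$

**Lemma 3.2.** *Estimates for a small decrease. Suppose that $D\le\mu$, and let $\eta=\sqrt{D/\mu}$. Then $p\asymp q\asymp D$, and $|\log(c_i(x^+)/c_i(x))|\lesssim\eta$ for all $i$. Moreover,*

$$\big|y^Tw/p-\langle v,w\rangle_x\big|\lesssim L\|v\|\|w\|+\eta\|v\|_x\|w\|_x,\qquad\forall w, \tag{3.3}$$

$$|\rho|\lesssim LD\|v\|^2+\eta. \tag{3.4}$$

*Proof.* Now $E\lesssim1$. By (3.1) and Lemma 3.1(b), the slack ratios on $I$ equal $1+O(\eta)$ and are bounded away from zero. Hence

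$$-C\eta H(x)\preceq H(x+\alpha v)-H(x)\preceq C\eta H(x)\qquad\text{on }I.$$

Integration gives (3.3).

If $\bar\alpha<\infty$, then $(\bar\alpha-\alpha)/\bar\alpha$ is one of the slack ratios. So (2.1) gives $h_j''=m_P^j+(1+O(\eta))v^TH(x)v$ on $I$. The function $h_{J-1}'-f'$ is therefore Lipschitz on $I$ with constant $O(L\|v\|^2+\eta/q)$. It vanishes at $\alpha^{J-1}$ and equals $\rho$ at $\alpha^J$. Since $I$ has length $O(q)$, (3.4) follows. $\square$

From now on, $v_k,p_k,q_k,D_k,\rho_k,\eta_k$ refer to the step from $x_k$ to $x_{k+1}$.

### 3.2. Complexity of conjugate gradient methods without restart

The directions of Algorithm 1 may be much longer than the gradient, and a step may then make almost no progress. The proof shows that such steps are paid for by earlier decreases of $F$.

**Theorem 3.1.** *Let Assumptions 1.1 and 2.1 hold. Suppose that $\lambda_k=0$ for all $k$, or that $F$ is $\theta L$-strongly convex on $\mathcal V$. For every $\varepsilon>0$, Algorithm 1 reaches an $\varepsilon$-stationary iterate within*

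$$C\Big(1+\frac{\Delta\,(L+\Lambda^2/\mu)}{\varepsilon^2}\Big)$$

*iterations, where $C$ depends only on $J$ and $\theta$.*

*Proof.* Suppose that $\|g_k\|>\varepsilon$ for all $k\le K$. Put

$$r_k=|g_k^Td_k|/\|g_k\|^2,\qquad R_k=\max(1,r_k),\qquad\delta_k=QD_k .$$

Then $\sum_k\delta_k\le\Delta Q$. By (1.3), the factor $E$ of step $k$ is at most $\exp(C(1+\delta_k))$.

Let $k<K$ and $d_k\ne0$. The denominator in (2.2) is at least $|g_k^Td_k|/(ER_k)$, where Lemma 3.1(c) is used if $\lambda_k>0$. Lemma 3.1 therefore gives

$$z_{k+1}=-g_{k+1}+bv_k,\qquad|b|\le ER_k\|g_{k+1}\|\|y_k\|,\qquad\|y_k\|\le E\sqrt{q_kM(x_{k+1})}.$$

By (1.3), $|b|\le ER_k\sqrt{q_kQ}\,\|g_{k+1}\|^2$. Since $r_{k+1}=\big|1+b\rho_k/\|g_{k+1}\|^2\big|$, we obtain

$$|r_{k+1}-1|\le ER_k\sqrt{\delta_k}. \tag{3.5}$$

Also $\|v_k\|_{x_{k+1}}\le E/\sqrt{q_k}$, so $\|d_{k+1}\|_{x_{k+1}}\le ER_k\sqrt Q\,\|g_{k+1}\|^2$. If $r_{k+1}>0$, this gives

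$$Qq_{k+1}\ge r_{k+1}^2/(ER_k^2). \tag{3.6}$$

Both inequalities also hold when $d_k=0$, because then $d_{k+1}=-g_{k+1}$.

By (3.6), Lemma 3.1(a) and $\mu Q\ge1$, there is $c=c(J,\theta)>0$ such that

$$\delta_k\le1,\quad R_k\le4,\quad r_{k+1}\ge\tfrac12\quad\Longrightarrow\quad\delta_{k+1}\ge c .$$

Using (3.5), choose $\delta_*=\delta_*(J,\theta)\in(0,\min(1,c))$ such that $\delta_k\le\delta_*$ implies $|r_{k+1}-1|\le R_k/8$. The indices $k<K$ fall into three classes, of sizes $N_1,N_2,N_3$.

- *Class 1: $\delta_k>\delta_*$.* We have $N_1\lesssim\Delta Q$. By (3.5), $\log R_{k+1}\le\log R_k+C\delta_k$.
- *Class 2: $\delta_k\le\delta_*$ and $R_k\le4$.* Here $r_{k+1}\in[\frac12,\frac32]$, so $R_{k+1}\le\frac32$ and $\delta_{k+1}>\delta_*$. Thus $N_2\le N_1+1$.
- *Class 3: $\delta_k\le\delta_*$ and $R_k>4$.* Here $R_{k+1}\le1+R_k/8\le R_k/2$.

Since $R_0=1\le R_K$, summing the changes of $\log R_k$ gives $N_3\log2\le C\Delta Q+N_2\log\frac32$. Hence $K\lesssim1+\Delta Q$. $\square$

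As $\varepsilon$ is arbitrary, the conclusion $\liminf\|g_k\|=0$ is recovered. Any modulus of strong convexity is admissible after decreasing $\theta$. For PRP+, the additional condition [5, Assumption 3.4] is not needed.

### 3.3. Complexity of the restarted Dai-Yuan method

In the next two properties, indices are counted from the start of a cycle, and $M$ is the value fixed at that start. The first property shows that successive directions remain conjugate enough, although the line search is inexact and the barrier Hessian varies.

**Property 3.1.** *There is $\tau_0=\tau_0(J,\theta)\in(0,1]$ with the following property. Let $\tau\le\tau_0$, suppose that steps $0,\dots,k-1$ of a cycle pass the test (2.3), and let $g_k\ne0$. Then $D_j\le\mu$ for $j<k$. For $j\le k$, $d_j$ is a well defined descent direction, and*

*(i) $v_j=-\sum_{l\le j}u_lg_l$, $\quad\frac12\le u_j\|g_j\|^2\le\frac32$, $\quad\|v_j\|^2\le2W_j$;*

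*(ii) $\frac12\le c_i(x_j)/c_i(x_0)\le2$ for all $i$;*

*(iii) $1/q_j\le44Mu_j$.*

*Proof.* The case $k=0$ is immediate. Assume the statement for $k$, and let step $k$ pass the test, with $g_{k+1}\ne0$. No constant below depends on $k$ or $\tau$.

*Smallness of the errors.* For $j\le k$, (2.3) and (iii) give

$$D_j\le\tau\sqrt{\mu/(MW_k)}\le7\tau\sqrt{\mu q_j}.$$

If $7\tau<\frac3{16}$, Lemma 3.1(a) forces $q_j\le\frac{16}3D_j$, and then $D_j\le\mu$. So Lemma 3.2 applies. By (iii), (i) and (3.4),

$$(\mu q_j)^{-1/2}\lesssim\Phi_k,\qquad\eta_j+LD_j\|v_j\|^2+|\rho_j|\lesssim D_j\Phi_k,\qquad\sum_{j\le k}D_j\Phi_k\le\tau. \tag{3.7}$$

For small $\tau$, we get $|\rho_k|\le\frac12$, and the total variation of each $\log c_i$ along $x_0,\dots,x_{k+1}$ is at most $\log2$. This proves (ii) at $k+1$.

*The new direction.* We have $v_k^Ty_k=1-\rho_k>0$, so $d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2v_k/(1-\rho_k)$. As in [7], it follows that

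$$g_{k+1}^Td_{k+1}=-\frac{\|g_{k+1}\|^2}{1-\rho_k},\qquad v_{k+1}=v_k-u_{k+1}g_{k+1},\qquad\|v_{k+1}\|^2=\|v_k\|^2+(1+\rho_k)u_{k+1}.$$

This proves descent and (i) at $k+1$.

*The conjugacy defect.* Put $\chi_j=g_{j+1}^Tg_j/p_j$. The relations $g_j^Tv_j=-1$, $g_{j+1}^Tv_j=-\rho_j$ and $v_j=v_{j-1}-u_jg_j$ give

$$y_{j-1}^Tv_j=u_jp_{j-1}\chi_{j-1}\qquad(1\le j\le k+1), \tag{3.8}$$

$$y_j^Tv_{j-1}=u_jp_j\chi_j-\rho_j+\rho_{j-1}\qquad(1\le j\le k).$$

Therefore, for $1\le j\le k$,

$$u_j(\chi_j-\chi_{j-1})=\Big[\frac{y_j^Tv_{j-1}}{p_j}-\frac{y_{j-1}^Tv_j}{p_{j-1}}\Big]+\frac{\rho_j-\rho_{j-1}}{p_j}.$$

Apply (3.3) to both terms in the bracket. The matrix $H(x_j)-H(x_{j-1})$ lies between $\pm C\eta_{j-1}H(x_{j-1})$, so the absolute value of the bracket is

$$\lesssim LW_k+\frac{\eta_j+\eta_{j-1}}{\sqrt{q_jq_{j-1}}}\lesssim LW_k+(\mu q_{j-1})^{-1/2}+(\mu q_j)^{-1/2}\lesssim\Phi_k .$$

By (iii), $1/u_j\lesssim Mp_j\asymp MD_j$. With (3.7), we get

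$$|\chi_j-\chi_{j-1}|\lesssim M(D_j+D_{j-1})\Phi_k .$$

Likewise, $|\chi_0|=|\rho_0|/(u_0p_0)\lesssim MD_0\Phi_k$. Summing gives $|\chi_k|\lesssim\tau M$, so $|\chi_k|\le M$ for small $\tau$.

*The curvature of the new direction.* Let $a=\|v_k\|_{x_k}$ and $b=\|v_{k+1}\|_{x_k}$. By (3.7), $L\|v_k\|^2\lesssim\tau a^2$ and $\eta_k\lesssim\tau$. Apply (3.3) with $w=v_{k+1}$, and use (3.8). For small $\tau$,

$$\langle v_k,v_{k+1}\rangle_{x_k}\le Mu_{k+1}+C\sqrt\tau\,ab\le Mu_{k+1}+\tfrac12ab .$$

Since $M(x_k)\le4M$ by (ii), we also have

$$\|v_{k+1}-v_k\|_{x_k}^2\le4Mu_{k+1}^2\|g_{k+1}\|^2\le6Mu_{k+1}.$$

Hence $\frac34b^2\le a^2+b^2-ab\le8Mu_{k+1}$. The slacks at $x_k$ and $x_{k+1}$ differ by a factor at most $2$, so $1/q_{k+1}\le4b^2\le44Mu_{k+1}$. $\square$

By (i), the weighted mean of the gradients is small when $W_k$ is large. We now pass to the gradient at the mean point.

**Property 3.2.** *Under the hypotheses of Property 3.1, $\|\nabla F(\bar x_k)\|\lesssim W_k^{-1/2}$.*

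*Proof.* The case $k=0$ is immediate. For $k\ge1$, write

$$W=W_k,\quad W'=W_{k-1},\quad S=S_{k-1},\quad Z=SW'/W,\quad w_j=u_j/W,\quad\bar x=\bar x_k .$$

The test at step $k-1$ gives

$$LSW'\le1,\qquad S\sqrt{MW'/\mu}\le1. \tag{3.9}$$

The vector $\bar g=\sum_jw_jg_j=-v_k/W$ has norm at most $\sqrt{2/W}$.

*The smooth term.* For $j<k$, $\|x_j-x_k\|\le\sum_{l<k}p_l\|v_l\|\lesssim S\sqrt{W'}$. These indices have total weight $W'/W$. Hence

$$\|\bar x-x_k\|+\sum_jw_j\|x_j-\bar x\|\lesssim Z\sqrt{W'},\qquad\sum_jw_j\|x_j-\bar x\|^2\le\sum_jw_j\|x_j-x_k\|^2\lesssim ZSW'. \tag{3.10}$$

With (3.9), we get

$$\Big\|\nabla P(\bar x)-\sum_jw_j\nabla P(x_j)\Big\|\lesssim LZ\sqrt{W'}\le W^{-1/2}.$$

*The barrier term.* Put $\zeta_i=c_i(\bar x)\sum_jw_j/c_i(x_j)-1$. By Jensen's inequality, $\zeta_i\ge0$. Direct calculation gives

$$\nabla B(\bar x)-\sum_jw_j\nabla B(x_j)=\sum_it_i\zeta_i\frac{a_i}{c_i(\bar x)}, \tag{3.11}$$

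$$\mu\sum_it_i\zeta_i=\sum_jw_jg_j^T(x_j-\bar x)-\sum_jw_j\big(\nabla P(x_j)-\nabla P(\bar x)\big)^T(x_j-\bar x).$$

The last sum is $O(Z)$ by (3.9) and (3.10). For the other one, summation by parts and Property 3.1(i) give

$$\sum_jw_jg_j^T(x_j-\bar x)=\frac1W\sum_{l<k}p_l\|v_l\|^2+\bar g^T(x_k-\bar x)=O(Z).$$

Thus $\mu\sum_it_i\zeta_i\lesssim Z$. By Property 3.1(ii), $\|a_i\|/c_i(\bar x)\le2\sqrt{M/\mu}$. As all $\zeta_i$ are nonnegative, $\mu$ times the norm of (3.11) is $\lesssim Z\sqrt{M/\mu}$, which is at most $W^{-1/2}$ by (3.9). Adding $\bar g$ and the two errors proves the claim. $\square$

**Theorem 3.2.** *Let Assumptions 1.1 and 2.1 hold, and let $0<\tau\le\tau_0(J,\theta)$. Algorithm 2 is well defined. Unless it stops at a stationary point, $g_k\to0$ and $\nabla F(\bar x_k)\to0$. For every $\varepsilon>0$, it outputs an $\varepsilon$-stationary point $\bar x_k$ within*

$$C\left[\Delta\sqrt{\frac Q\tau}\Big(\frac L{\varepsilon^2}+\sqrt{\frac Q\mu}\Big)^{1/2}+(\mu Q)^{1/4}\right] \tag{3.12}$$

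*iterations, where $C$ depends only on $J$ and $\theta$. For fixed $J,\theta,\tau$, bounded $L,\Delta,\Lambda$, and $\mu,\varepsilon\le1$, this bound is*

$$O\big(\mu^{-1/2}\varepsilon^{-2}+\mu^{-1}\varepsilon^{-3/2}\big),$$

*which is $O(\mu^{-1/2}\varepsilon^{-2})$ when $\varepsilon\le\mu$.*

*Proof.* The algorithm is well defined by Property 3.1. Since $D_k\to0$, Lemma 3.1(a) gives $q_k\to0$. The function $M(\cdot)$ is bounded on $\mathcal V$, so (i) and (iii) give $g_k\to0$. By Property 3.2, $\|\nabla F(\bar x_k)\|\lesssim u_k^{-1/2}\lesssim\|g_k\|$.

Suppose now that the first $K$ outputs are not $\varepsilon$-stationary. Consider the steps $0,\dots,k$ of one cycle that belong to these $K$ iterations. Property 3.2 gives

$$\varepsilon<\|\nabla F(\bar x_k)\|\le t:=CW_k^{-1/2}.$$

By Property 3.1(ii) and (1.3), $M\le4M(\bar x_k)\le4Qt^2$. Hence

$$W_k\lesssim\varepsilon^{-2},\qquad MW_k\lesssim Q,\qquad\Phi_k\lesssim\Phi_*:=L/\varepsilon^2+\sqrt{Q/\mu}.$$

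For $j<k$ we have $1/D_j\asymp1/q_j\lesssim Mu_j$. For the last step, Lemma 3.1(a) gives $1/D_k\lesssim Mu_k+1/\mu$. By the Cauchy-Schwarz inequality,

$$(k+1)^2\le S_k\sum_{j\le k}\frac1{D_j}\lesssim S_k\Big(MW_k+\frac1\mu\Big)\lesssim S_kQ .$$

In every cycle but the last, step $k$ fails the test. Then $S_k\gtrsim\tau/\Phi_*$, and so

$$k+1\lesssim S_k\sqrt{Q\Phi_*/\tau}.$$

The decreases $S_k$ of different cycles add up to at most $\Delta$. This gives the first term of (3.12).

In the last cycle, either $k=0$, or the same inequality applied to steps $0,\dots,k-1$ gives

$$k^2\lesssim S_{k-1}MW_{k-1}\le\sqrt{\mu MW_{k-1}}\lesssim\sqrt{\mu Q}.$$

Since $\mu Q\ge1$, this gives the second term. $\square$

Table 1 gathers the results.

| Method | Convexity required | Conclusion in [5] | Iteration bound |
|---|---|---|---|
| PRP, LS | none | $\liminf\Vert g_k\Vert=0$ | $O(\mu^{-1}\varepsilon^{-2})$ |
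| PRP+ | none | same, with an extra condition | $O(\mu^{-1}\varepsilon^{-2})$ |
| HS and all of (2.2) | strong | same | $O(\mu^{-1}\varepsilon^{-2})$ |
| DY, restarted and averaged | none | not considered | $O(\mu^{-1/2}\varepsilon^{-2})$ |

Table 1: Bounds under Assumptions 1.1 and 2.1, for $\varepsilon\le\mu\le1$, fixed $J,\theta,\tau$ and bounded $L,\Delta,\Lambda$.

## 4. Worst-case criteria

### 4.1. The case of the Liu-Storey method

**Theorem 4.1.** *Let $\mu$ be small enough and $0<\varepsilon\le\mu$. There is a convex problem (1.1) in two variables, satisfying Assumption 1.1 with $L=3$, $\Gamma=\kappa=1$ and $\Delta\le7$, with the following property. For some curvatures satisfying Assumption 2.1 with $\theta=\frac12$, the LS method with $J=1$ has $\|g_k\|>\varepsilon$ for all $k\le\mu^{-1}\varepsilon^{-2}$.*

*Proof.* We take $F(\xi,\zeta)=\varphi(\xi)+\zeta-\mu\log\zeta$. Since $\mu/\zeta=1-\partial_\zeta F$, (1.2) holds with $\Gamma=\kappa=1$. Below, $\sim$ and $o(1)$ refer to $\mu\to0$, uniformly in $k$ and in $\varepsilon\le\mu$.

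*The gradients.* We prescribe $g_k=(-w_k,(-1)^ke_k)$. Let $\ell=\sqrt{2\mu}$, and let $N$ be the least integer with $3^{N-1}\ell\ge1$. For $k\ge1$, put $e_k=3^{\max(N-k,0)}\varepsilon$. Then $e_k\le3\varepsilon/\ell=o(1)$. We require

$$w_k=\ell e_k+2\ell\,\frac{e_{k+1}^2+w_{k+1}^2}{e_{k+1}+\ell w_{k+1}}\quad(k\ge0),\qquad e_0=\ell w_0. \tag{4.1}$$

For $k\ge N$, take for $w_k$ the smaller root of $\ell w^2-(1-\ell^2)\varepsilon w+3\ell\varepsilon^2=0$. It satisfies (4.1), and $w_k\sim3\ell\varepsilon$. Then (4.1) determines $w_{N-1},\dots,w_1$, and finally $w_0$ and $e_0$. All these numbers are positive. Backward induction gives $w_k\le4\ell e_k$ for $k\ge1$, and

$$w_k\sim\ell(e_k+2e_{k+1})\quad(k\ge0),\qquad e_0=o(e_1).$$

In particular $w_0\sim2\ell e_1\ge2\varepsilon$, so $\|g_k\|>\varepsilon$ for every $k\ge0$.

*The directions.* We claim that $d_k$ is a positive multiple of $n_k=(1,-(-1)^k\ell)$. This holds for $d_0=-g_0$, because $e_0=\ell w_0$. Equation (4.1) gives

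$$\frac{g_{k+1}^Ty_k}{-g_k^Tn_k}=\frac{w_{k+1}^2+e_{k+1}^2-w_kw_{k+1}+e_ke_{k+1}}{w_k+\ell e_k}=\frac{e_{k+1}-\ell w_{k+1}}{2\ell}.$$

So, if the claim holds at $k$, the LS formula yields $z_{k+1}=\frac{e_{k+1}+\ell w_{k+1}}{2\ell}\,n_{k+1}$. This is a descent direction, which proves the claim.

*The criterion.* Put $\zeta_k=\mu/(1-(-1)^ke_k)$, so that $\partial_\zeta F=(-1)^ke_k$ at $\zeta_k$. Put $\xi_0=0$ and $\xi_{k+1}=\xi_k+|\zeta_{k+1}-\zeta_k|/\ell$. With $x_k=(\xi_k,\zeta_k)$, the step $s_k=x_{k+1}-x_k$ is a positive multiple of $n_k$. Writing $\Sigma_k=e_k+e_{k+1}$, we have

$$|\zeta_{k+1}-\zeta_k|\sim\mu\Sigma_k,\qquad\xi_{k+1}-\xi_k\sim\ell\Sigma_k/2 .$$

Let $K=N+\lceil\mu^{-1}\varepsilon^{-2}\rceil$. Define $\varphi'$ by linear interpolation of the values $\varphi'(\xi_k)=-w_k$, $0\le k\le K$, with slope $1$ outside $[\xi_0,\xi_K]$. On $[\xi_k,\xi_{k+1}]$, its slope is zero for $N\le k<K$. For $k<N$, the slope is

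$$2-4e_{k+2}/\Sigma_k+o(1)\in[\tfrac23-o(1),\tfrac53+o(1)].$$

Hence $0\le\varphi''\le\frac74$ almost everywhere, and the level sets of $F$ are compact. The function $\varphi$ decreases by $(6+o(1))\mu\varepsilon^2$ on each interval with $N\le k<K$. All other contributions to $\Delta$ total $O(\mu e_1^2)=o(1)$. Thus $\Delta=6+o(1)$.

*The stepsizes.* With $m_P^0=\nu_k\|d_k\|^2$, the line search returns $x_{k+1}$ exactly when

$$-g_k^Ts_k=\nu_k\|s_k\|^2+\frac{\mu(\zeta_{k+1}-\zeta_k)^2}{\zeta_k\min(\zeta_k,\zeta_{k+1})}.$$

Define $\nu_k$ by this equation for $k<K$, and take $\nu_k=2$ afterwards. The left side is $\sim2\mu\Sigma_k^2$, the last term is $\sim\mu\Sigma_k^2$, and $\|s_k\|^2\sim\mu\Sigma_k^2/2$. So $\nu_k=2+o(1)\in[\frac74,3]$, and Assumption 2.1 holds with $\theta=\frac12$. $\square$

### 4.2. The case of arbitrary gradient combinations

A sequence in $\mathcal C$ is a *span sequence* if $x_k\in x_0+\operatorname{span}(g_0,\dots,g_{k-1})$ for all $k$. This covers unpreconditioned conjugate gradient methods with any line search and restart rule. It also covers BFGS and L-BFGS with scalar initial matrices. The construction below adapts the chain functions of [2], slowed down by linear couplings as in [17, 13]. Here the couplings are produced by the barrier.

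**Theorem 4.2.** *There are absolute constants $c,L_0,\mu_0>0$ such that, for $0<\varepsilon\le\mu\le\mu_0$, some problem (1.1), in a dimension depending on $\mu$ and $\varepsilon$, has the following properties. It satisfies Assumption 1.1 with $L=L_0$, $\Delta\le1$ and $\Lambda\le3$, and $\nabla P$ is $L_0$-Lipschitz everywhere. For every span sequence and every $k\le c\,\mu^{-1/2}\varepsilon^{-2}$, the set $x_0+\operatorname{span}(g_0,\dots,g_{k-1})$ contains no $\varepsilon$-stationary point.*

*Proof.* Let $h=30\varepsilon$ and $T=\lfloor1/(4h^2)\rfloor$. Use $T$ consecutive blocks of $3N$ coordinates, with $N$ fixed below. For neighbouring coordinates in the same block, let $\delta_i=x^{(i+1)}-x^{(i)}$, $c_i=\mu+\delta_i$ and $t_i=1$. We may take $\bar a=2$.

Let $Y_b$ and $Z_b$ be the sums of the first $N$ and of the last $N$ coordinates of block $b$, each divided by $h\sqrt N$. Set $Z_0=1$. Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

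$$G(z,y)=-\psi(z)(2+\arctan y)+\max(|y|-3,0)^2,$$

$$P(x)=h^2\sum_{b=1}^TG(Z_{b-1},Y_b)+\sum_i\delta_i,\qquad x_0=0 .$$

The linear forms $hY_b$ and $hZ_b$, $1\le b\le T$, are orthonormal. So $\nabla P$ is Lipschitz with an absolute constant. The function $\delta-\mu\log(\mu+\delta)$ is minimal at $0$ and tends to infinity at both ends of its domain. On a level set, the $\delta_i$ thus stay in a compact subset of $(-\mu,\infty)$ and the $Y_b$ are bounded, so the level set is compact. Also $\Delta\le4h^2T\le1$.

*The gradient.* Put $f_i=\mu/c_i-1$, with $f_i=0$ at the boundaries of the blocks. Put $U_b=\partial_yG(Z_{b-1},Y_b)$ and $V_b=\partial_zG(Z_b,Y_{b+1})$, with $V_T=0$. The $V_b$ are nonpositive and bounded by an absolute constant. In block $b$,

$$\partial_iF=f_i-f_{i-1}+\frac h{\sqrt N}\times\begin{cases}U_b&\text{in the first third,}\\0&\text{in the middle third,}\\V_b&\text{in the last third.}\end{cases} \tag{4.2}$$

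Sum (4.2) over the block, and then over an initial part of it. This gives

$$h|U_b+V_b|\le\sqrt3\,\|\nabla F\|,\qquad|f_i|\le C_0\sqrt N(\varepsilon+\|\nabla F\|), \tag{4.3}$$

with an absolute constant $C_0\ge1$. Choose $N=\lfloor(C_0\mu)^{-1/2}\rfloor$. For small $\mu_0$, we have $C_0\sqrt N\varepsilon\le\frac14$. Since $\mu\sigma=2\max_i(1+f_i)$, (1.2) holds with $\kappa=2C_0\sqrt N$ and $\Gamma=2+\kappa\varepsilon$. Hence $\Lambda\le3$.

*No point with $Y_T=0$ is $\varepsilon$-stationary.* Suppose that such a point exists. By (4.3), $|f_i|\le2C_0\sqrt N\varepsilon\le\frac12$. Therefore

$$|\delta_i|=\frac{\mu|f_i|}{1+f_i}\le4C_0\mu\sqrt N\varepsilon,\qquad|Y_b-Z_b|\le\frac{2N^2\max_i|\delta_i|}{h\sqrt N}\le C_0\mu N^2\le1 .$$

Let $b$ be the first index with $Y_b<2$. Then $Z_{b-1}\ge1$, so

$$U_b=-\frac1{1+Y_b^2}-2\max(-Y_b-3,0)\le-\frac1{17}.$$

Since $V_b\le0$, (4.3) gives $\|\nabla F\|\ge30\varepsilon/(17\sqrt3)>\varepsilon$, a contradiction.

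*Propagation.* Let $i_1<\dots<i_{NT}$ be the indices of the middle thirds. Let $X_l$ be the space of vectors whose coordinates vanish from index $i_l$ on. If $l<NT$ and $x\in X_l\cap\mathcal C$, then (4.2) and $\psi(0)=\psi'(0)=0$ give $\partial_iF(x)=0$ for all $i>i_l$. Thus $\nabla F(x)\in X_{l+1}$.

By induction, $\operatorname{span}(g_0,\dots,g_{k-1})\subset X_{k+1}$ for $k<NT$. For $k<N(T-1)$, the last block vanishes on this space, so $Y_T=0$ there. Finally, $N(T-1)>c\,\mu^{-1/2}\varepsilon^{-2}$ for an absolute $c>0$. $\square$

The output $\bar x_k$ of Algorithm 2 belongs to $x_0+\operatorname{span}(g_0,\dots,g_{k-1})$. For $\varepsilon\le\mu\le\mu_0$, Theorems 3.2 and 4.2 therefore match up to a constant factor.

## 5. Conclusion

For logarithmic barriers, the MM line search of [5] can be analyzed without a Lipschitz constant for the gradient of the whole criterion. Under Assumptions 1.1 and 2.1, with bounded problem constants, the conjugate gradient methods of [5, Th. 3.6] need $O(\mu^{-1}\varepsilon^{-2})$ iterations. For $\varepsilon\le\mu$, the LS method attains this order, while the restarted and averaged DY method needs only $O(\mu^{-1/2}\varepsilon^{-2})$ iterations. The latter is the best dimension-free order among span methods.

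Sharpness is not established for PRP or HS individually, nor for the term $\mu^{-1}\varepsilon^{-3/2}$, which dominates when $\varepsilon>\mu$. The threshold $\tau_0$ has not been evaluated numerically.

## References

[1] Carmon, Y., Duchi, J. C., Hinder, O., Sidford, A., 2018. Accelerated methods for nonconvex optimization. SIAM Journal on Optimization 28, 1751–1772.

[2] Carmon, Y., Duchi, J. C., Hinder, O., Sidford, A., 2020. Lower bounds for finding stationary points I. Mathematical Programming 184, 71–120.

[3] Chan-Renous-Legoubin, R., Royer, C. W., 2022. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO Journal on Computational Optimization 10.

[4] Chen, X., Sun, J., 2002. Global convergence of a two-parameter family of conjugate gradient methods without line search. Journal of Computational and Applied Mathematics 146, 37–45.

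[5] Chouzenoux, E., Moussaoui, S., Idier, J. A new line search method for barrier functions optimization with strong convergence properties. Technical report, IRCCyN.

[6] Chouzenoux, E., Moussaoui, S., Idier, J., 2012. Majorize-minimize linesearch for inversion methods involving barrier function optimization. Inverse Problems 28.

[7] Dai, Y.-H., Yuan, Y., 1999. A nonlinear conjugate gradient method with a strong global convergence property. SIAM Journal on Optimization 10, 177–182.

[8] Hinder, O., Ye, Y., 2018. Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints. arXiv:1807.00404.

[9] Kong, W., Melo, J. G., Monteiro, R. D. C., 2018. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. arXiv:1802.03504.

[10] Labat, C., Idier, J., 2008. Convergence of conjugate gradient methods with a closed-form stepsize formula. Journal of Optimization Theory and Applications 136, 43–60.

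[11] Li, H., Lin, Z., 2023. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. Journal of Machine Learning Research 24.

[12] Lin, Q., Ma, R., Xu, Y., 2019. Inexact proximal-point penalty methods for constrained non-convex optimization. arXiv:1908.11518.

[13] Liu, W., Lin, Q., Xu, Y., 2025. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. arXiv:2502.17770.

[14] Nesterov, Y., Nemirovskii, A., 1994. Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia.

[15] Neumaier, A., Kimiaei, M., Azmi, B., 2022. Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. Optimization Online.

[16] O'Neill, M., Wright, S. J., 2019. A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. arXiv:1904.03563.

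[17] Sun, H., Hong, M., 2019. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. IEEE Transactions on Signal Processing 67.

[18] Sun, J., Zhang, J., 2001. Global convergence of conjugate gradient methods without line search. Annals of Operations Research 103, 161–173.

[19] Usmanova, I., As, Y., Kamgarpour, M., Krause, A., 2022. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415.

[20] Zhou, L., Walker, H. F., 1994. Residual smoothing techniques for iterative methods. SIAM Journal on Scientific Computing 15, 297–312.

[21] LUR framework: solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates, 2026. arXiv:2612.12556.
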